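# The cost of learning a data-driven tight frame from a noisy image: a transition at the ℓ₁ penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven tight frame is learned from the overlapping $m\times m$ patches of the noisy image that it is then used to denoise. We study the error added by this learning step, for an arbitrary periodic $N\times N$ image in white Gaussian noise of known variance $\sigma^2$. The benchmark is the $\ell_p$ ideal risk in the best frame for the clean image. For $1\le p<2$ the added error is $\sigma^2m^2$, up to powers of $\log N$, although the frame has about $m^4/2$ free parameters. This order is optimal, and it is attained by a global minimizer of the $\ell_1$ version of the model. For every $p<1$, no estimator achieves it: the added error must be a strictly larger power of $m$. For $p=0$, the case of the original model, the optimal exponent is exactly $4$. The upper bound rests on a decomposition of filtered noise that holds for all filters at once. The lower bound for $p<1$ comes from the non-rigidity of the Fourier transform.

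*Keywords:* Tight frame; Sparse approximation; Image denoising; Oracle inequality; Matrix rigidity

## 1. Introduction

Sparsity-based denoising expands an image in some system and discards the small coefficients. For a fixed orthonormal basis, its error is within a logarithmic factor of an ideal risk that measures the sparsity of the clean image [4]. Shift-invariant tight frames [6] often do better in practice, and systems learned from the input often do better still [2,3].

The data-driven tight frame of Cai et al. [2] is one such system. Let the columns of $Y$ be all $m\times m$ patches of the noisy image. The filters are the columns of a matrix $D$ solving

$$\min_{D,C}\ \|C-D^\top Y\|_F^2+\lambda^2\|C\|_0,\qquad\text{s.t. }D^\top D=I_{m^2}.\tag{1}$$

Bao, Ji and Shen [1] proved sub-sequence convergence of the alternating scheme for (1), and sequence convergence of a proximal variant. These results leave open how good the learned frame is. The filters are fitted to the very noise that they should remove, so they may be much worse than filters fitted to the clean image.

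To measure this loss, let $R_p(g)$ be the $\ell_p$ ideal risk of the clean $N\times N$ image $g$ in its best frame; see (4). For white Gaussian noise of known variance $\sigma^2$, let $\gamma(p)$ be the infimum of all $\gamma$ for which some estimator satisfies

$$\mathbb E\|\hat g-g\|^2\le C(\log N)^C\big(R_p(g)+\sigma^2m^{\gamma}\big)\tag{2}$$

for all $g$, all $N\ge4$ and all $m\le N$, with a fixed constant $C$. Counting the parameters of $D$ suggests $\gamma=4$. Counting the pixels of one patch suggests $\gamma=2$. We show that the answer depends on $p$, and changes exactly where the penalty stops being convex:

$$\gamma(p)=2\ \ (1\le p<2),\qquad \gamma(p)>2\ \ (0\le p<1),\qquad \gamma(0)=\lim_{p\to0}\gamma(p)=4.$$

There are two main theorems.

- **Theorem 3.4.** Replace $\lambda^2\|C\|_0$ in (1) by $2\lambda\|C\|_1$, with $\lambda$ at least a constant multiple of $\sigma\sqrt{\log N}$. Then the noisy objective, minus the noise energy, equals the clean objective up to a constant factor and an error of expected size $O(\sigma^2m^2\log^3N)$ when $\lambda\asymp\sigma\sqrt{\log N}$. This holds for every image, and simultaneously for all tight frames generated by any number of $m\times m$ filters. The remainder is $o(\sigma^2N^2)$ for patches almost as large as the image.
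- **Theorem 4.5.** For each $p<1$, no estimator has a comparable guarantee, even on images with pixel values at most $\sigma m^{10}$. For $p=0$, every exponent below $4$ fails.

The bound (2) is attained by global minimizers, and we do not claim that an alternating scheme finds them. For the iterates of such schemes we obtain a comparison with the initial frame. The exact value of $\gamma(p)$ for $0<p<1$ remains open.

## 2. Brief review on data-driven tight frames and related works

### 2.1. Tight frames generated by filters

An image is a real function on $\mathbb Z_N^2$, with $N\ge4$. We observe $f=g+z$, where $g$ is fixed and the pixels of $z$ are independent $\mathcal N(0,\sigma^2)$ variables. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

Let $m\le N$, $n=m^2$ and $Q=\{0,\dots,m-1\}^2$. The patch of $g$ at $x$ is $g_x=g(x+\cdot)\in\mathbb R^Q$. A filter $d\in\mathbb R^Q$ acts by $(S_dg)(x)=\langle d,g_x\rangle$. A *tight frame* $W$ is a finite family of unit filters $d_j$ and weights $w_j>0$ with

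$$\sum_jw_jS_{d_j}^\top S_{d_j}=I.$$

Taking traces gives $\sum_jw_j=1$. This is the general class posed in [1, Eq. (4)], with filters $\sqrt{w_j}\,d_j$. Model (1) uses the *orthogonal class*, in which the $d_j$ are the columns of an orthogonal matrix $D$ and $w_j=1/n$.

### 2.2. Construction scheme and ideal risk

Let $\operatorname{clip}(t)$ be the point of $[-\lambda,\lambda]$ nearest to $t$, and let $\operatorname{soft}(t)=t-\operatorname{clip}(t)$. Minimizing $(t-c)^2+\lambda^2\mathbf 1_{c\ne0}$ and $(t-c)^2+2\lambda|c|$ over $c$ gives, respectively,

$$h_0(t)=\min(t^2,\lambda^2),\qquad h_1(t)=t^2-\operatorname{soft}(t)^2=\operatorname{clip}(t)^2+2\lambda|\operatorname{soft}(t)|.$$

Note that $h_0\le h_1$. Define

$$F_W^i(f)=\sum_jw_j\sum_xh_i\big(S_{d_j}f(x)\big),\qquad \hat g_W=\sum_jw_jS_{d_j}^\top T_\lambda(S_{d_j}f),\tag{3}$$

where $T_\lambda$ is either hard or soft thresholding. In the orthogonal class, $nF_W^0(f)$ is the objective of (1) minimized over $C$, and $nF_W^1(f)$ is its $\ell_1$ counterpart. The scheme of [2] alternates $C=T_\lambda(D^\top Y)$ with $D=UV^\top$, where $U\Sigma V^\top$ is the SVD of $YC^\top$. It does not increase $F^0$ if $T_\lambda$ is hard, or $F^1$ if $T_\lambda$ is soft.

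For $0\le p<2$, put $\varphi_p(t)=\min(t^2,\sigma^{2-p}|t|^p)$, with $\varphi_0(t)=\min(t^2,\sigma^2)$. The ideal risk is

$$R_p(g)=\min_{D^\top D=I}\ \frac1n\sum_{j=1}^n\sum_x\varphi_p\big(S_{d_j}g(x)\big).\tag{4}$$

It is non-decreasing in $p$. For $p=0$ it is the ideal risk of [4], averaged over patches and minimized over bases.

### 2.3. Related works

Oracle inequalities for a basis selected from a finite library go back to Donoho and Johnstone [5]. Statistical bounds for dictionary learning treat independent training signals or independent matrix noise, and their complexity terms are governed by the number of dictionary entries [7–9]. Local convergence of alternating schemes to a planted orthogonal dictionary is proved in [10,11]. Juditsky and Nemirovski [12] adapt to an unknown local linear filter, which is a different benchmark. We know of no earlier result that determines the cost of learning from all overlapping patches of one image, or shows that it depends on $p$.

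Uniform estimates for filtered noise are related to restricted isometry bounds for random circulant matrices [13]. We need, in addition, an orthogonality relation with the filtered signal. We obtain it from the following inequality of Maurey [14]. If $Z$ is a standard Gaussian vector and $\mathcal K$ is a closed set, then

$$\mathbb E\exp\big(\operatorname{dist}(Z,\mathcal K)^2/4\big)\le1/\mathbb P(Z\in\mathcal K).\tag{5}$$

The lower bounds borrow ideas from matrix rigidity. Alman and Williams [15] approximated Walsh characters at most points by low-degree polynomials, and Dvir and Liu [16] proved that Fourier matrices are not rigid. Malykhin [17] used Fejér kernels to approximate the first $k$ harmonics in $L_p$, $p<1$, from $o(k)$ harmonics. Lemma 4.3 adapts the idea of [15]. Lemma 4.4 amplifies the idea of [17] to a power saving. The passage from such approximations to images that cannot be denoised is, to our knowledge, new.

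## 3. Oracle inequalities for frames learned from the noisy image

In this section $C$ denotes absolute constants, and $\tau=\sigma\sqrt{2\log(6N^2)}$.

### 3.1. A decomposition of filtered noise

Write $\hat d(\omega)=\sum_{y\in Q}d(y)e^{iy\cdot\omega}$. Cover the frequency torus by the $n$ closed squares $I_i$ of side $2\pi/m$ centered at the points $\omega_i\in(2\pi/m)\mathbb Z_m^2$. Put $\mu_i(d)=\max_{I_i}|\hat d|$ and $\epsilon=N^{-4}$.

**Lemma 3.1.** *Every unit filter satisfies $\sum_i\mu_i(d)^2\le e^{4\pi}n$. For each $i$ there is a set $\mathcal N_i$ of at most $\exp(C\log^3N)$ unit filters such that every unit filter $d$ has some $b\in\mathcal N_i$ with $\mu_i(d-b)\le\epsilon$.*

**Proof.** For $h\in[-\pi/m,\pi/m]^2$, Taylor's formula gives

$$\hat d(\omega_i+h)=\sum_\alpha\frac{(\mathrm ih)^\alpha}{\alpha!}\,\widehat{y^\alpha d}(\omega_i).$$

By Parseval's identity on $\mathbb Z_m^2$, we have $\sum_i|\widehat{y^\alpha d}(\omega_i)|^2\le nm^{2|\alpha|}$. Minkowski's inequality then gives $(\sum_i\mu_i(d)^2)^{1/2}\le m\sum_\alpha\pi^{|\alpha|}/\alpha!=e^{2\pi}m$.

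Truncating the series to total degree below $q=\lceil C\log N\rceil$ leaves an error at most $m(2\pi)^q/q!\le\epsilon/4$. The truncations have supremum norm at most $m+1$ on $I_i$, and lie in a real space of dimension at most $2q^2$. Let $\mathcal N_i$ be a maximal $\epsilon$-separated set of unit filters for the seminorm $\mu_i$. Its truncations are $\epsilon/2$-separated, so comparing volumes gives $|\mathcal N_i|\le(1+4(m+1)/\epsilon)^{2q^2}$. □

**Lemma 3.2.** *For every image $g$ there is a random variable $\Delta\ge\sigma^2$, with $\mathbb E\Delta\le C\sigma^2m^2\log^3N$, such that the following holds. For every unit filter $d$ one can write $S_dz=\xi'+\eta$, where*

$$\|\xi'\|_\infty\le\tau,\qquad\|\eta\|^2\le\Delta,\qquad|\langle\xi',S_dg\rangle|\le\tau N^{-3}\|g\|.\tag{6}$$

The idea is to correct the noise one frequency square at a time, starting where $\hat d$ is largest. The corrections that $d$ amplifies most are then made when little about $d$ has been specified.

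**Proof.** Take $\sigma=1$. Assign each pair $\{\omega,-\omega\}$ of frequencies of $\mathbb Z_N^2$ to one square containing $\omega$ or $-\omega$. Let $E_i$ be the space of real images with spectrum in the pairs assigned to $I_i$, and let $\Pi_i$ be the orthogonal projection onto it. The $E_i$ form an orthogonal decomposition invariant under translations, and $\|S_d\Pi_i\|\le\mu_i(d)$.

*Step 1: corrections along a word.* A *word* is a sequence $(i_1,b_1),\dots,(i_k,b_k)$ with distinct $i_l$ and with $b_l\in\mathcal N_{i_l}$. Fix a word. Put $A_l=S_{b_l}\Pi_{i_l}$, and let $v_l=\|A_l\|_F^2/N^2$ be the common squared norm of its rows. Let $\Phi(y)=\sum_x\cosh(\tau y(x))$ and $y_0=0$. Define recursively

$$E_l'=\{\zeta\in E_{i_l}:\langle A_l\zeta,A_lg\rangle=0\},$$

$$\mathcal K_l=\big\{\zeta\in E_l':\Phi(y_{l-1}+A_l\zeta)\le(1+\tfrac1n)e^{\tau^2v_l/2}\,\Phi(y_{l-1})\big\}.$$

The set $\mathcal K_l$ is closed and convex, and contains $0$. Let $\zeta_l$ be its point nearest to $\Pi_{i_l}z$, and set

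$$\delta_l=\Pi_{i_l}z-\zeta_l,\qquad y_l=y_{l-1}+A_l\zeta_l.$$

If $Z$ is standard Gaussian on $E_l'$, each entry of $A_lZ$ has variance at most $v_l$. Hence $\mathbb E\Phi(y+A_lZ)\le e^{\tau^2v_l/2}\Phi(y)$ for each fixed $y$. By Markov's inequality, $\mathcal K_l$ has Gaussian measure at least $1/(n+1)$ in $E_l'$.

The vector $\Pi_{i_l}z$ is independent of $\Pi_{i_1}z,\dots,\Pi_{i_{l-1}}z$, which determine $\mathcal K_l$. Also, $E_l'$ has codimension at most one in $E_{i_l}$. So (5) bounds the conditional expectation of $e^{\|\delta_l\|^2/4}$ by $\sqrt2(n+1)$, and

$$\mathbb E\exp\Big(\frac14\sum_{l\le k}\|\delta_l\|^2\Big)\le\big(\sqrt2(n+1)\big)^k.$$

There are at most $\exp(Ck\log^3N)$ words of length $k$. Let $X$ be the maximum of $k^{-1}\sum_{l\le k}\|\delta_l\|^2$ over all words of all lengths $k\ge1$. A union bound gives $\mathbb P(X>C\log^3N+4t)\le e^{-t}$ for $t\ge0$. Thus $\mathbb EX\le C\log^3N$.

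*Step 2: the word of a filter.* Given $d$, order all $n$ squares so that $\mu_{i_l}(d)$ is non-increasing. Choose $b_l\in\mathcal N_{i_l}$ with $\mu_{i_l}(d-b_l)\le\epsilon$. Then $A=\sum_lA_l$ satisfies $\|A-S_d\|\le\epsilon$. Set

$$\xi'=y_n,\qquad\eta=S_dz-y_n=(S_d-A)z+\sum_lA_l\delta_l.$$

The numbers $\alpha_l=\mu_{i_l}(d)+\epsilon\ge\|A_l\|$ are non-increasing. Every prefix of the word is a word, so $\sum_{l\le k}\|\delta_l\|^2\le kX$ for all $k$. Orthogonality, summation by parts and Lemma 3.1 give

$$\Big\|\sum_lA_l\delta_l\Big\|^2\le\sum_l\alpha_l^2\|\delta_l\|^2\le X\sum_l\alpha_l^2\le(e^{2\pi}+1)^2nX.$$

We may therefore take $\Delta=1+2\epsilon^2\|z\|^2+2(e^{2\pi}+1)^2nX$.

Next, $\sum_lv_l=\|A\|_F^2/N^2\le(1+\epsilon)^2$, so $\Phi(y_n)\le eN^2e^{\tau^2(1+\epsilon)^2/2}$. It follows that

$$\tau\|\xi'\|_\infty\le\log(2eN^2)+\tfrac12\tau^2(1+\epsilon)^2\le\tau^2,$$

because $(2\epsilon+\epsilon^2)\log(6N^2)\le\log(3/e)$ for $N\ge4$.

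Finally, $\langle\xi',Ag\rangle=\sum_l\langle A_l\zeta_l,A_lg\rangle=0$. Hence $|\langle\xi',S_dg\rangle|\le N\tau\epsilon\|g\|$. □

### 3.2. Analysis of the two models

For a unit filter $d$, write $\theta=S_dg$ and $\xi=S_dz=\xi'+\eta$ as in Lemma 3.2. In pointwise estimates we omit the argument $x$.

**Lemma 3.3.** *If $\lambda\ge2\tau$, then every tight frame $W$ satisfies $\|\hat g_W-g\|^2\le49\,(F_W^0(g)+\Delta)$.*

**Proof.** Let $e=|T_\lambda(\theta+\xi)-\theta|$, so that $e\le\frac32\lambda+|\eta|$. There are three cases.

- If $|\eta|\ge\lambda/4$, then $e\le7|\eta|$.
- If $|\eta|<\lambda/4$ and $|\theta|\le\lambda/4$, the coefficient is set to zero and $e=|\theta|$.
- If $|\eta|<\lambda/4$ and $|\theta|>\lambda/4$, then $e\le7\lambda/4\le7\min(|\theta|,\lambda)$.

Thus $e^2\le49(h_0(\theta)+\eta^2)$. Sum over $x$ and over the filters with weights $w_j$. The synthesis operator has norm one, which gives the claim. □

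We can now state the main result of this section.

**Theorem 3.4.** *Let $g$ be any image, let $\Delta$ be as in Lemma 3.2, and suppose that $\kappa=\tau/\lambda\le1/8$. Then, simultaneously for all tight frames $W$,*

$$\big|F_W^1(f)-\|z\|^2-F_W^1(g)\big|\le3\kappa F_W^1(g)+3\Delta/\kappa.$$

**Proof.** Fix a unit filter and put $H=\sum_xh_1(\theta)$. Pointwise,

$$h_1(\theta+\xi)-\xi^2-h_1(\theta)=2\operatorname{clip}(\theta)\xi-\mathcal B,$$

$$\mathcal B=\operatorname{soft}(\theta+\xi)^2-\operatorname{soft}(\theta)^2-2\operatorname{soft}(\theta)\xi.$$

The function $\operatorname{soft}^2$ is convex with a $2$-Lipschitz derivative, so $0\le\mathcal B\le\xi^2$. If $|\theta|\le\lambda/2$, then $\mathcal B=\operatorname{soft}(\theta+\xi)^2\le\eta^2$. Otherwise $h_1(\theta)\ge\lambda^2/4$, and $\mathcal B\le2\tau^2+2\eta^2\le\kappa h_1(\theta)+2\eta^2$. Hence $\sum_x\mathcal B\le\kappa H+2\Delta$.

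For the linear term, write

$$\langle\operatorname{clip}(\theta),\xi\rangle=\langle\operatorname{clip}(\theta),\eta\rangle-\langle\operatorname{soft}(\theta),\xi'\rangle+\langle\theta,\xi'\rangle.$$

By (6),

$$\begin{aligned}2|\langle\operatorname{clip}(\theta),\xi\rangle|&\le\kappa\|\operatorname{clip}(\theta)\|^2+\Delta/\kappa+2\kappa\lambda\|\operatorname{soft}(\theta)\|_1+2\tau N^{-3}\|g\|\\&=\kappa H+\Delta/\kappa+2\tau N^{-3}\|g\|.\end{aligned}$$

Now sum over the filters, using $\sum_jw_j=1$ and $\sum_jw_j\|S_{d_j}z\|^2=\|z\|^2$. The left side of the theorem is at most

$$2\kappa F_W^1(g)+(2+1/\kappa)\Delta+2\tau N^{-3}\|g\|.$$

Each coefficient satisfies $|\theta|\le\|g\|$, and $h_1(t)\ge\min(t^2,\lambda|t|)$. So tightness gives $F_W^1(g)\ge\min(\|g\|^2,\lambda\|g\|)$. If $\|g\|\ge\lambda$, the last term above is at most $\kappa F_W^1(g)$. Otherwise it is at most $\kappa\|g\|^2+\tau^2N^{-6}/\kappa\le\kappa F_W^1(g)+\Delta/\kappa$. Since $2+2/\kappa\le3/\kappa$, the proof is complete. □

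For the $\ell_0$ model, a standard counting argument gives a larger remainder. We include it because Section 4 shows that its exponent cannot be improved.

**Proposition 3.5.** *For every image $g$ there is $\Delta'\ge0$, with $\mathbb E\Delta'\le C\sigma^2m^4\log N$, such that for $\kappa\le1/8$ and all tight frames $W$,*

$$\big|F_W^0(f)-\|z\|^2-F_W^0(g)\big|\le13\kappa F_W^0(g)+(2\Delta+\Delta')/\kappa.$$

**Proof.** Let $J=\{x:|\theta(x)|\le\lambda/2\}$ and $e=h_0(\theta+\xi)-\xi^2-h_0(\theta)$.

On $J$, we have $e=2\theta\xi-((\theta+\xi)^2-\lambda^2)_+$. The last term vanishes unless $|\eta|>3\lambda/8$, and is then at most $8\eta^2$. Off $J$,

$$|e|\le2\lambda|\xi|+\xi^2\le13\kappa h_0(\theta)+(2+1/\kappa)\eta^2.$$

It remains to bound $\langle\mathbf 1_J\theta,\xi\rangle$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer's lemma, $J$ takes at most $(N^2+1)^{2n+2}$ values as $d$ varies. Let $P_J$ be the orthogonal projection onto $\{\mathbf 1_JS_bg:b\in\mathbb R^Q\}$, a space of dimension at most $n$. Since $\xi=\sum_yd(y)z(\cdot+y)$,

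$$\|P_J\xi\|^2\le\Delta':=n\max_{J,\,y\in Q}\|P_Jz(\cdot+y)\|^2.$$

Each term in the maximum is $\sigma^2$ times a chi-square variable with at most $n$ degrees of freedom. Hence $\mathbb E\Delta'\le C\sigma^2n^2\log N$. Finally, $2|\langle\mathbf 1_J\theta,\xi\rangle|\le\kappa\sum_Jh_0(\theta)+\Delta'/\kappa$. Summing over $x$ and the filters gives the claim. □

**Corollary 3.6.** *Take $i=1$ and $\lambda=8\tau$, or $i=0$ and $\lambda=26\tau$. Put $\Delta_1=\Delta$ and $\Delta_0=\Delta+\Delta'$. If two tight frames, possibly depending on $f$, satisfy $F^i_{\hat W}(f)\le F^i_W(f)+\varepsilon$ with $\varepsilon\ge0$, then*

$$\|\hat g_{\hat W}-g\|^2\le C\big(F_W^i(g)+\varepsilon+\Delta_i\big).\tag{7}$$

*In particular, a global minimizer $\hat W$ of $F^i_W(f)$ over the orthogonal class satisfies*

$$\mathbb E\|\hat g_{\hat W}-g\|^2\le C\sqrt{\log N}\,R_1(g)+C\sigma^2m^2\log^3N\qquad(i=1),\tag{8}$$

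$$\mathbb E\|\hat g_{\hat W}-g\|^2\le C\log N\,R_0(g)+C\sigma^2(m^4\log N+m^2\log^3N)\qquad(i=0).\tag{9}$$

**Proof.** Apply Theorem 3.4 or Proposition 3.5 to both frames. This gives $F^i_{\hat W}(g)\le C(F_W^i(g)+\varepsilon+\Delta_i)$. Lemma 3.3 and $h_0\le h_1$ then yield (7). For (8) and (9), take $W$ to be a minimizer in (4), and use $h_1\le2(\lambda/\sigma)\varphi_1$ and $h_0\le(\lambda/\sigma)^2\varphi_0$. □

## 4. Lower bounds for arbitrary estimators

By scaling, we take $\sigma=1$ in all proofs of this section.

We use one standard fact. Let $v_1,\dots,v_k$ be orthogonal images of norm $\mu\le1$, and let $g_s=g_0+\sum_is_iv_i$ with independent uniform signs $s_i$. Any estimator gets each sign wrong with probability at least $c_0=\mathbb P(\mathcal N(0,1)>1)$. Hence

$$\max_s\mathbb E\|\hat g-g_s\|^2\ge c_0k\mu^2.\tag{10}$$

For $\omega\in\mathbb Z_M^2$, put $\chi_\omega(x)=e^{2\pi i\omega\cdot x/M}$ and $\operatorname{cas}_\omega=\operatorname{Re}\chi_\omega+\operatorname{Im}\chi_\omega$. The real functions $\operatorname{cas}_\omega$ are orthogonal over a period and have mean square one.

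### 4.1. The convex range

**Proposition 4.1.** *Let $1\le p<2$ and let $m$ divide $N$. For every estimator there is an image $g$ with $R_p(g)\le C\sigma^2m^{1+p/2}$ and $\mathbb E\|\hat g-g\|^2\ge c_0\sigma^2m^2$.*

**Proof.** Take $M=m$ and $\Gamma=\min(\lceil\sqrt m\rceil,N/m)$. Let $e=\sum_\omega s_\omega\operatorname{cas}_\omega$, and let $g_s$ equal $e/(\Gamma m)$ on a square of side $\Gamma m$ and zero elsewhere. The risk bound follows from (10).

All Fourier coefficients of $e$ have modulus one, so its $n$ cyclic shifts are orthogonal. Normalize them and use them as filters. Each of the at most $\Gamma^2n$ patches inside the square has a single non-zero coefficient, of size $m/\Gamma$. If $\Gamma<N/m$, there are also at most $4\Gamma n$ boundary patches, each of norm at most $m/\Gamma$. Therefore

$$R_p(g_s)\le\Gamma^{2-p}m^p+4m^2\Gamma^{-1}\mathbf 1_{\Gamma<N/m}\le Cm^{1+p/2}.\qquad\square$$

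### 4.2. Approximating all characters by a few

Let $M_1,\dots,M_r$ be the $(r+1)$-th to the $2r$-th primes, and let $M=M_1\cdots M_r$. As $r\to\infty$,

$$M_i=r^{1+o(1)},\qquad\log M\sim r\log r,\qquad e^{O(r)}=M^{o(1)}.$$

The Chinese remainder theorem identifies $\mathbb Z_M^2$, and also its dual group, with $\prod_i\mathbb Z_{M_i}^2$.

**Definition 4.2.** A number $\beta>0$ is *admissible for $p$* if there are $\zeta,c>0$ such that the following holds for all large multiples $r$ of some fixed integer. There are a set $\Lambda\subset\mathbb Z_M^2$ with $|\Lambda|\le\rho$, and polynomials

$$P_\omega=\sum_{\eta\in\Lambda}A(\omega,\eta)\chi_\eta,\qquad\omega\in\mathbb Z_M^2,$$

each with at most $\nu$ terms, where $\|A\|\le a$. The bounds satisfy $\nu\ge1$ and $a\sqrt\rho\ge M$, and:

- (A1) the average of $\varphi_p(|\chi_\omega(x)-P_\omega(x)|)$ over $\omega$ and $x$ is at most $e^{-cr}$;
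- (A2) $M^\beta\rho\nu\le M^{2-\zeta}$;
- (A3) the number $B=M^{\zeta+2\beta-1}a^2\sqrt\rho$ satisfies $B\le M^8$ and $M^\beta\rho B^p\le M^{2-\zeta}$.

If $\beta$ is admissible, so is every smaller positive number. Let $\beta_p\le2$ be the supremum of the admissible numbers.

**Lemma 4.3.** *Every $\beta\in(0,2)$ is admissible for all sufficiently small $p\ge0$. Thus $\beta_0=\lim_{p\to0}\beta_p=2$.*

**Proof.** Put $\varepsilon=(2-\beta)/4$ and $k=\lfloor\varepsilon r/4\rfloor$. For uniform $x$, we can write $\chi_\omega=e^{i\alpha}e^{iX}$, where $\alpha$ is constant and $X$ is a sum of $r$ independent centered variables. Each summand depends on one factor $\mathbb Z_{M_i}^2$ and has range of length at most $2\pi$. Set

$$P_\omega=e^{i\alpha}\sum_{j<k}\frac{(iX)^j}{j!}.$$

Its spectrum consists of frequencies with fewer than $k$ non-zero components. There are at most $2^r(\max_iM_i)^{2k}\le M^\varepsilon$ of these. Also $|P_\omega|\le e^{2\pi r}\le M$, so $\|A\|\le\|A\|_F\le M^2$. With $\rho=\nu=M^\varepsilon$, $a=M^2$ and $\zeta=\varepsilon$, conditions (A2) and (A3) hold for $p\le\varepsilon/4$.

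If $|X|\le k/6$, then $|\chi_\omega-P_\omega|\le|X|^k/k!\le2^{-k}$. By Hoeffding's inequality, the average in (A1) is therefore at most

$$4^{-k}+4e^{2\pi pr}\exp\big(-k^2/(72\pi^2r)\big).$$

This is at most $e^{-cr}$ when $p$ is small in terms of $\varepsilon$. □

**Lemma 4.4.** *For every $0<p<1$, we have $\beta_p>0$.*

**Proof.** Consider the Fejér kernel

$$\Psi(u)=\sum_{|l|\le s}\Big(1-\frac{|l|}{s+1}\Big)u^l,\qquad|u|=1.$$

It is non-negative, has mean one, and concentrates at $u=1$ as $s\to\infty$. Since $p<1$, we can fix $s$ so that the mean of $\Psi^p$ is at most $2^{-17}$. This is the step that fails for $p=1$.

Let $r=2sb$ and $\varkappa=1/(2s)$. Split the primes into $b$ blocks, and index each block by $l\in\{\pm1,\dots,\pm s\}$. Write $\omega=(\omega_{j,l})$, where $j$ is the block. Let $h_j$ be the frequency supported on block $j$ with components $-\omega_{j,l}/l$. For $0<|l|\le s$, adding $lh_j$ to $\omega$ makes the component $(j,l)$ vanish. It multiplies each other component $(j,l')$ of that block by the invertible element $1-l/l'$.

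Put $\Psi_j=\Psi(\chi_{h_j}(x))$. For uniform $(\omega,x)$, these variables are independent. For fixed $t\ne0$, we have $\mathbb E\chi_{h_j}(x)^t=\mathbb P(th_j=0)\to0$ as $r\to\infty$, uniformly in $j$. So $\chi_{h_j}(x)$ becomes uniformly distributed on the circle, and $\mathbb E\Psi_j^p\le2^{-16}$ for large $r$.

Let $k=\lfloor3b/4\rfloor$ and $\Upsilon(t)=\prod_{i=1}^k(1-t/i)$. Then $|\Upsilon|\le2^b$ on $\{0,\dots,b\}$. Define

$$\Xi=\sum_{S\subset\{1,\dots,b\}}\Upsilon(|S|)\prod_{j\in S}(\Psi_j-1),\qquad P_\omega=\chi_\omega(1-\Xi).$$

The number $\Upsilon(|S|)$ is a polynomial of degree at most $k$ in the indicators $\mathbf 1_{j\notin S}$. Hence $\Upsilon(|S|)=\sum_{I\cap S=\emptyset,\,|I|\le k}c_I$, and Möbius inversion gives $|c_I|\le4^b$. Exchanging the sums, we obtain

$$\Xi=\sum_{|I|\le k}c_I\prod_{j\notin I}\Psi_j,\qquad\mathbb E|\Xi|^p\le2^b\,4^b\,2^{-16(b-k)}\le2^{-b}.$$

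This proves (A1).

Since $\Upsilon(0)=1$ and $\Upsilon(1)=\dots=\Upsilon(k)=0$, only sets with $|S|>k$ contribute to $P_\omega$. Its terms have frequencies $\omega+\sum_{j\in S}l_jh_j$ with $0<|l_j|\le s$. There are at most $\nu=(2s+1)^b=M^{o(1)}$ terms, with coefficients at most $2^b$. Each frequency has more than $k$ vanishing components, so we may take

$$\rho=2^rM^2\big(\min_iM_i\big)^{-2(k+1)}=M^{2-3\varkappa/2+o(1)}.$$

For fixed $S$ and $(l_j)$, the map from $\omega$ to this frequency is at most $M^{2\varkappa+o(1)}$-to-one. The absolute row sums of $A$ are thus at most $M^{o(1)}$, and its absolute column sums are at most $M^{2\varkappa+o(1)}$. By Schur's test we may take $a=M^{\varkappa+o(1)}$.

Then $a\sqrt\rho\ge M$ and $B=M^{\zeta+2\beta+5\varkappa/4+o(1)}$. Conditions (A2) and (A3) hold with $\beta=\zeta=\varkappa/24$. □

### 4.3. The non-convex range

We now hide many unrelated noise-level patterns in one image. Each pattern is added to a strong, known carrier that uses few frequencies. A small rotation of the filters makes the response to each carrier cancel the response to its pattern, up to an error that is small in $\ell_p$.

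**Theorem 4.5.** *Let $0\le p<1$ and $0<\beta<\beta_p$. There is $c>0$ such that the following holds for all large $m$ and all $N\ge m^{1+\beta/2}$. For every estimator there is an image $g$ with $\|g\|_\infty\le\sigma m^{10}$ and*

$$\mathbb E\|\hat g-g\|^2\ \ge\ \exp\Big(\frac{c\log m}{\log\log m}\Big)R_p(g)+\sigma^2m^{2+\beta-o(1)}.$$

*The constant $c$ and the term $o(1)$, taken as $m\to\infty$, depend only on $p$ and $\beta$.*

**Proof.** Put $\Gamma=\lfloor\exp(c_1\log m/\log\log m)\rfloor$. Take the largest $r$ allowed by Definition 4.2 with $M\le m/\Gamma^2$. Then $M=m^{1-o(1)}$, and the bound in (A1) is at most $\Gamma^{-4}$ if $c_1$ is small. Set

$$m'=M\lfloor m/M\rfloor,\qquad L=\Gamma m',\qquad q=\Big\lceil\frac{12\log m}{\log\Gamma}\Big\rceil,\qquad\mathcal T=\Big\lfloor\frac{m^{1+\beta/2}}{2L}\Big\rfloor^2.$$

Thus $m'\ge m/2$, $q=O(\log\log m)$, $qM\le m$ and $\mathcal T=M^{\beta+o(1)}$.

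*Step 1: disjoint carriers.* Choose independent uniform frequencies $\eta_1,\dots,\eta_{\mathcal T}$, and let $\Lambda_t^0=(\Lambda+\eta_t)\cup-(\Lambda+\eta_t)$. Let $\Lambda_t$ consist of the elements of $\Lambda_t^0$ that lie in no other $\Lambda_{t'}^0$. The sets $\Lambda_t$ are disjoint and symmetric.

Put $P_{t,\omega}=\chi_{\eta_t}P_{\omega-\eta_t}$ if this polynomial has spectrum in $\Lambda_t$, and $P_{t,\omega}=0$ otherwise. The expected fraction of pairs $(t,\omega)$ in the second case is at most $2\mathcal T\rho\nu/M^2\le M^{-\zeta+o(1)}$. So we can fix the $\eta_t$ such that

$$\operatorname*{avg}_{t,\omega,x}\ \varphi_p\big(|\chi_\omega(x)-P_{t,\omega}(x)|\big)\le2\Gamma^{-4}.\tag{11}$$

The coefficient matrix $A_t$ of $(P_{t,\omega})_\omega$ has norm at most $a$. For signs $s_{t,\omega}$, define the real $M$-periodic functions

$$c_t=\sum_{\eta\in\Lambda_t}\chi_\eta,\qquad e_t=\sum_\omega s_{t,\omega}\operatorname{cas}_\omega.$$

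*Step 2: the images and their risk.* Place $\mathcal T$ tiles of side $L$ in $\mathbb Z_N^2$, on a grid of spacing $2L$. On each tile use local coordinates in which it is $[0,L)^2$. Let

$$\psi(x)=\sin^q(\pi x_1/L)\sin^q(\pi x_2/L)$$

on $[0,L]^2$, extended by zero to $\mathbb R^2$. Let $g=g_s$ equal $L^{-1}\psi\,(Bc_t+e_t)$ on tile $t$, and zero off the tiles. Then $\|g\|_\infty\le m^{10}$.

The function $\sin^{2q}(\pi x/L)$ is a trigonometric polynomial of degree $q<L/M$. Its average over any residue class modulo $M$ in $[0,L)$ is therefore $\mu=4^{-q}\binom{2q}q\in[1/(2q),1]$. It follows that the $\mathcal TM^2$ images $L^{-1}\psi\operatorname{cas}_\omega$ on the various tiles are orthogonal, with norm $\mu$. By (10),

$$\max_s\mathbb E\|\hat g-g_s\|^2\ge c_0\mathcal TM^2/(4q^2).\tag{12}$$

It remains to bound $R_p(g_s)$ for each $s$.

*Step 3: the patches.* Every patch meeting tile $t$ has its position in the local square $\mathcal X=[-L,L)^2$, and patches at these positions meet no other tile. The square $\mathcal X$ is a union of periods. Fix $t$ and $x\in\mathcal X$.

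Each factor of $\psi$ has a Lipschitz derivative of order $q-1$, with constant $(q\pi/L)^q$. Let $\vartheta_x(y)$ be the product of the Taylor polynomials of the two factors at $x$, of degree $q-1$. Then $\vartheta_x(0)=\psi(x)$, and

$$|\psi(x+y)-\vartheta_x(y)|\le3(2e\pi/\Gamma)^q\le m^{-11},\qquad y\in Q.$$

So $g_x=Bu_x+v_x+r_x$, where

$$u_x=L^{-1}\vartheta_x\,c_t(x+\cdot),\qquad v_x=L^{-1}\psi(x+\cdot)\,e_t(x+\cdot),\qquad\|r_x\|\le1/m.$$

Covering $Q$ by a square of side $2m'$ shows that $\|u_x\|\le\sqrt\rho$ and $\|v_x\|\le M$.

Let $U\subset\mathbb R^Q$ be spanned by the products $\vartheta h$, where $\vartheta$ has degree below $q$ in each variable and $h$ is real with spectrum in $\bigcup_t\Lambda_t$. Then $u_x\in U$, and

$$\dim U\le2q^2\mathcal T\rho\le M^{2-\zeta+o(1)}.$$

Let $Q'=\{0,\dots,m'-1\}^2$. The filters $f_\omega=\mathbf 1_{Q'}\operatorname{cas}_\omega/m'$ are orthonormal. Put $\varsigma_{t,\omega}=s_{t,\omega}+is_{t,-\omega}$. The addition formulas for sine and cosine give

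$$v_x^0:=L^{-1}\psi(x)\mathbf 1_{Q'}e_t(x+\cdot)=\frac{\psi(x)}\Gamma\sum_\omega\operatorname{Re}\big(\varsigma_{t,\omega}\chi_\omega(x)\big)f_\omega.\tag{13}$$

We have $|\psi(x+y)-\psi(x)|\le4\pi q/\Gamma$ on $Q$, and $|Q\setminus Q'|\le2m^2/\Gamma^2$. Also, $e_t$ has mean square $M^2$. Hence

$$\operatorname*{avg}_{x\in\mathcal X}\|v_x-v_x^0\|^2\le Cq^2M^2\Gamma^{-4}.\tag{14}$$

By (13) and the orthogonality of characters, every unit vector $b$ satisfies

$$\operatorname*{avg}_{x\in\mathcal X}\langle b,v_x^0\rangle^2\le2\Gamma^{-2}.\tag{15}$$

*Step 4: the filters.* Complete $(f_\omega)$ to an orthonormal basis of $\mathbb R^Q$, and let $U_0$ be spanned by $\dim U$ of its vectors. Choose an orthogonal map $R$ with $RU_0=U$ that is the identity on $(U+U_0)^\perp$. Let $D_0$ be the image of this basis under $R$, and put $d_\omega=Rf_\omega$. Each vector of $D_0$ lies in $U$ or in $U^\perp$.

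Next we define a linear map $\mathcal E$ from $\mathbb R^Q$ to functions on $\mathbb Z_M^2$. For $y\in[0,M)^2$, interpolate the values $v(y+Ml)$, $l\in\{0,\dots,q-1\}^2$, by a polynomial of degree below $q$ in each variable. Let $\mathcal Ev(y)$ be its value at $0$. Then $\mathcal E(\vartheta h)=\vartheta(0)h$ for every such polynomial $\vartheta$ and every $M$-periodic $h$.

In one variable the Lagrange weights are at most $q\binom{q-1}l$, so the two-variable weights have absolute sum at most $16^q$. Different $y$ use disjoint entries of $v$. Writing $\mathcal Ev=\sum_\eta\tilde v(\eta)\chi_\eta$, we conclude that $\|\tilde v\|\le16^q\|v\|/M$. Define

$$K_0v=m'\sum_\omega\operatorname{Re}\Big(\sum_t\varsigma_{t,\omega}\sum_{\eta\in\Lambda_t}A_t(\omega,\eta)\tilde v(\eta)\Big)d_\omega.$$

Then $\|K_0\|\le aM^{\beta+o(1)}$. For a patch of tile $t$, we have $\mathcal Eu_x=L^{-1}\psi(x)c_t(x+\cdot)$. Since the sets $\Lambda_t$ are disjoint,

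$$K_0u_x=\frac{\psi(x)}\Gamma\sum_\omega\operatorname{Re}\big(\varsigma_{t,\omega}P_{t,\omega}(x)\big)d_\omega.\tag{16}$$

Let $\Pi_V$ denote the orthogonal projection onto a subspace $V$. Put

$$K=\Pi_{U^\perp}K_0\Pi_U,\qquad Z=K-K^\top,\qquad O=\exp(-Z/B).$$

The matrix $Z$ is skew, so $O$ is orthogonal. Our filters are the columns of $D=O^\top D_0$. The coefficients of $g_x$ in $D$ are those of $Og_x$ in $D_0$.

*Step 5: the ideal risk.* We have $Zu_x=\Pi_{U^\perp}K_0u_x$. Hence $Og_x=Bu_x-\Pi_{U^\perp}K_0u_x+v_x+r_x'$, where

$$\|r_x'\|\le\frac{\|Z\|^2\|u_x\|}{2B}+\frac{\|Z\|\,\|v_x\|}B+\|r_x\|\le M^{1-\zeta+o(1)}.$$

The last inequality uses the definition of $B$ and $a\sqrt\rho\ge M$. Rearranging,

$$Og_x=\underbrace{Bu_x}_{\rm I}+\underbrace{\Pi_{U^\perp}(Rv_x^0-K_0u_x)}_{\rm II}+\underbrace{\Pi_URv_x^0+(I-R)v_x^0+(v_x-v_x^0)+r_x'}_{\rm III}.$$

Call the sum of $\varphi_p$ over the coordinates of a vector in $D_0$ its *cost*. As $\sqrt{\varphi_p}$ is subadditive, the cost of $Og_x$ is at most three times the sum of the costs of the three parts.

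- Part I lies in $U$. By Hölder's inequality and (A3), its cost is at most $(\dim U)^{1-p/2}(B\sqrt\rho)^p\le2q^2\mathcal T\rho B^p\le M^{2-\zeta+o(1)}$.
- By (13) and (16), the coordinate of part II along $d_\omega$ is at most $|\chi_\omega(x)-P_{t,\omega}(x)|$ in modulus, and its other coordinates vanish. By (11), its cost averaged over $t$ and $x$ is at most $2M^2\Gamma^{-4}$.
- The cost of part III is at most its squared norm. Its first two terms have total norm at most $3\|\Pi_{U+U_0}v_x^0\|$. By (14), (15) and the bound on $r_x'$, its average cost is at most $Cq^2M^2\Gamma^{-4}+M^{2-\zeta+o(1)}$.

There are at most $4L^2\mathcal T\le4\Gamma^2n\mathcal T$ non-zero patches, and $\Gamma=M^{o(1)}$. Therefore

$$R_p(g_s)\le Cq^2\mathcal TM^2\Gamma^{-2}\qquad\text{for every }s.$$

For large $m$, the quantity $\Gamma R_p(g_s)$ is at most half of the right side of (12). The other half is $m^{2+\beta-o(1)}$. □

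Combining the two sections gives the result stated in the introduction.

**Corollary 4.6.** *The exponent in (2) satisfies $\gamma(p)=2$ for $1\le p<2$, and $2<2+\beta_p\le\gamma(p)\le4$ for $0\le p<1$. Moreover, $\gamma(0)=\lim_{p\to0}\gamma(p)=4$.*

**Proof.** The upper bounds follow from (8), (9) and the monotonicity of $R_p$ in $p$. For the lower bounds, take $N=m^2$ in Proposition 4.1 and Theorem 4.5, and apply Lemmas 4.3 and 4.4. □

## 5. Implications for image denoising

**Learning with more parameters than pixels.** Let $m$ divide $N$, and consider the periodic textures $g=(\sigma/m)\sum_{\omega\in\mathbb Z_m^2}s_\omega\operatorname{cas}_\omega$. As in Proposition 4.1, $R_1(g)\le\sigma^2N^2/m$. For $m\asymp N^{2/3}$, the estimator in (8) has risk $O(\sigma^2N^{4/3}\log^3N)$, although it fits about $N^{8/3}$ parameters to $N^2$ pixels.

No fixed tight frame with $m\times m$ filters is sparse for this whole family. For random signs, each coefficient is a Rademacher sum of variance $\sigma^2$. By the Paley–Zygmund inequality, some member of the family has ideal risk at least $c\sigma^2N^2$ in that frame.

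**The alternating iterates.** Start the scheme of Section 2.2 from $D_0$ with $C_0=T_\lambda(D_0^\top Y)$, and take $\lambda$ as in Corollary 3.6. Since the objective does not increase, (7) bounds the error of every iterate by $C(F^i_{D_0}(g)+\Delta_i)$. In this sense, learning cannot do much worse than the ideal risk of the initial frame. The same holds for the proximal scheme of [1], with $i=0$.

**The choice of penalty.** The bound (8) allows hard thresholding in the final denoising step. It therefore covers learning with $\ell_1$ and reconstructing with $\ell_0$, a combination reported to work well for learned dictionaries [18]. Theorem 4.5 concerns which benchmark can be attained. It does not say that the $\ell_1$ model gives the smaller error on every image.

Our constants are not optimized, and our thresholds exceed the value $2.7\sigma$ used in the experiments of [1]. The results describe how the error scales with the patch size, and are not meant as numerical estimates for $8\times8$ filters.

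## References

[1] C. Bao, H. Ji, Z. Shen, Convergence analysis for iterative data-driven tight frame construction scheme, Appl. Comput. Harmon. Anal. 38 (2015) 510–523.

[2] J.-F. Cai, H. Ji, Z. Shen, G.-B. Ye, Data-driven tight frame construction and image denoising, Appl. Comput. Harmon. Anal. 37 (2014) 89–105.

[3] M. Elad, M. Aharon, Image denoising via sparse and redundant representations over learned dictionaries, IEEE Trans. Image Process. 15 (2006) 3736–3745.

[4] D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[5] D. Donoho, I. Johnstone, Ideal denoising in an orthonormal basis chosen from a library of bases, C. R. Acad. Sci. Paris Sér. I 319 (1994) 1317–1322.

[6] R. Coifman, D. Donoho, Translation-invariant de-noising, in: Wavelets and Statistics, Lecture Notes in Statistics, vol. 103, Springer, 1995, pp. 125–150.

[7] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, M. Seibert, Sample complexity of dictionary learning and other matrix factorizations, IEEE Trans. Inform. Theory 61 (2015) 3469–3486.

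[8] A. Jung, Y. Eldar, N. Görtz, On the minimax risk of dictionary learning, arXiv:1507.05498.

[9] O. Klopp, Y. Lu, A. Tsybakov, H. Zhou, Structured matrix estimation and completion, arXiv:1707.02090.

[10] S. Ravishankar, A. Ma, D. Needell, Analysis of fast structured dictionary learning, arXiv:1805.12529.

[11] G. Liang, G. Zhang, S. Fattahi, R. Zhang, Simple alternating minimization provably solves complete dictionary learning, arXiv:2210.12816.

[12] A. Juditsky, A. Nemirovski, Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, arXiv:0809.0814.

[13] F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, Comm. Pure Appl. Math. 67 (2014) 1877–1904.

[14] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188–197.

[15] J. Alman, R. Williams, Probabilistic rank and matrix rigidity, in: Proc. 49th ACM Symposium on Theory of Computing, 2017, pp. 641–652.

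[16] Z. Dvir, A. Liu, Fourier and circulant matrices are not rigid, Theory Comput. 16 (2020).

[17] Yu. Malykhin, Widths and rigidity, Sb. Math. 215 (2024).

[18] J. Mairal, F. Bach, J. Ponce, Sparse modeling for image and vision processing, arXiv:1411.3230.
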